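\documentclass{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{\mathfrak s}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Leaders Who Watch: Learning Stackelberg Equilibria\\ from the Followers' Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn a Stackelberg equilibrium is to fix a leader policy, let the followers learn a response, update the leader, and repeat. The leader in this loop cannot choose what the followers explore. We prove that it does not need to. A leader who sees the experience from which the followers learn can attain regret $\tilde O(\sqrt{dK})$ over $K$ rounds, in any partially observable Markov game with $d$ unknown probabilities. This holds for any number of non-myopic followers and for every follower learning algorithm, of which the leader need only know the guarantee. If the same followers learn out of sight, every leader algorithm can be forced to take exponentially many rounds. For an arbitrary finite class of games we give a bound that does not depend on the length of the followers' training. Lower bounds show that the two parameters in this bound, the star number and the logarithm of the size of the class, characterize polynomial learnability. Finally, we determine how reliable the followers must be if they are not restarted between rounds.
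\end{abstract}

\section{Introduction}

In a Stackelberg game, a leader commits to a policy and one or more followers respond to it. When the game is sequential and unknown, the usual approach in reinforcement learning (RL) is a nested loop. The followers train against a fixed leader policy in the inner loop, and the leader is updated in the outer loop. This approach has been used to design taxes, mechanisms and platform rules \citep{zheng2022,gerstgrasser2026}.

\citet{gerstgrasser2023} gave it a general formulation and asked whether the leader needs to see the followers adapt. They showed that including the followers' queries in the leader's episode yields a partially observable Markov decision process (POMDP) whose optimal memoryless policies are optimal commitments. They also showed that Q-learning and policy gradient can fail without these queries. However, a POMDP can be exponentially hard to learn, and the failure of two algorithms does not rule out a third. Indeed, evolutionary strategies succeed in their experiments with the queries hidden. It has thus remained open whether the nested loop can be made sample efficient, and whether watching the followers is essential to this.

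We answer both questions, and make three contributions:
\begin{enumerate}
\item We show that watching the followers learn separates polynomial from exponential sample complexity.
\begin{enumerate}
\item A leader who sees the followers' experience needs $\tilde O(d/\varepsilon^2)$ outer iterations to come within $\varepsilon$ of the best value that the followers' algorithm guarantees (Theorem~\ref{thm:tabular}). Here $d$ counts the unknown probabilities. The leader need not know the algorithm, and the game need not satisfy any coverage, gap or smoothness condition.
\item If the inner loop is hidden, every leader algorithm needs $2^{\Omega(d)}$ iterations in a two-step game. The same is true if the follower is given the game or keeps its rewards private, even when all of its queries are visible (Theorem~\ref{thm:lower}).
\end{enumerate}
\item For a finite class $\cM$ of arbitrarily large games, $\tilde O(\st\log|\cM|/\varepsilon^2)$ iterations suffice, where $\st$ is a star number (Theorem~\ref{thm:general}). This bound is independent of the length of the inner loop. Both parameters give lower bounds for \emph{every} class (Theorem~\ref{thm:necessary}).
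\item Followers need not be restarted if their failure probability is below $|\cM|^{-C}$ for a large constant $C$ (Theorem~\ref{thm:continuing}). This is false for a small constant.
\end{enumerate}

Our results concern samples and not running time, as optimal commitment is NP-hard even in a known Markov game \citep{letchford2012}.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} treats tabular games and the exponential separations, and Section~\ref{sec:general} treats general classes. Full proofs are in the appendices.

\subsection{Prior Work}

\paragraph{Learning Stackelberg Equilibria.}
\citet{bai2021} give polynomial bounds when the leader acts once and the learner controls the sampling of both players. \citet{zhong2023} treat Markov games with myopic followers, and \citet{chen2023} treat a quantal-response follower. Exponential lower bounds against a follower who knows the game are due to \citet{peng2019} and \citet{zhao2023}. The first case of Theorem~\ref{thm:lower} is a tabular form of the ``curse of expertise'' in the latter paper. \citet{gerstgrasser2026} extend the POMDP reduction and train the leader with a critic that sees the followers' internal state. Their guarantee concerns the optimum of the POMDP, and not the cost of finding it.

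\paragraph{Learning Followers.}
\citet{kao2022} obtain regret bounds when leader and follower share a reward, and \citet{donahue2024} do so for general-sum bandit games with pure commitments. \citet{haghtalab2023} and \citet{brown2023} use a learning follower to simulate best-response queries, and inherit the cost of those queries. The last three papers do not show the leader the follower's rewards. Theorem~\ref{thm:lower} shows that a polynomial bound under that restriction is impossible for general Markov games. To our knowledge, no polynomial bound was known for general-sum Markov games with arbitrary, uncontrolled learning followers.

\paragraph{Exploration.}
Our algorithms use optimism \citep{jaksch2010}, optimistic posterior sampling \citep{zhang2022,agarwal2022} and posterior sampling \citep{russo2016}. Related single-agent results concern POMDPs observed in hindsight \citep{lee2023}, horizon-free RL \citep{wang2025}, and regret against the value that a model guarantees \citep{appel2025}. That a correct learner must gather evidence against alternative models is the standard source of lower bounds \citep{kaufmann2016}. Here we apply it to the followers to obtain an upper bound for the leader. The star number is due to \citet{hanneke2015}. \citet{foster2021a,foster2021b} develop real-valued versions and use them to decouple a model from a single decision. Our main new tool, Lemma~\ref{lem:decouple}, decouples a model from an adaptive sequence of decisions with no loss in its length.

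\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov games.}
Our games have a finite horizon, partial observability, one leader and any number of followers. We separate what is known about a game from what must be learned.

\begin{definition}[Game Class]
A game class has a countable set $X$ of chance \emph{moves}, a countable set $Y_x$ of outcomes for each move, and a set $\cM$ of \emph{models}. A model $M$ assigns a distribution $M_x$ on $Y_x$ to each move $x$. Known \emph{rules} play out an episode for given policies by sampling a bounded number of moves, and determine all observations and returns.
\end{definition}

Typically a move is a step, a state and a joint action, and its outcome lists the next state, the observations and the rewards. The class is \emph{tabular} if $d=\sum_x|Y_x|$ is finite. A fully observed two-player game with horizon $H$, $S$ states, $A$ and $B$ actions and binary rewards has $d=O(HS^2AB)$.

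The leader picks $\pi$ from an arbitrary set of policies, which may be stochastic and may have memory. The followers use a possibly correlated profile $\sigma$. We scale the leader's return to $[0,1]$ and write $V^M(\pi,\sigma)$ for its mean. The true model is $M^*\in\cM$.

\paragraph{Oracles.}
An oracle maps a leader policy to a follower response. The \emph{query oracles} of \citet{gerstgrasser2023} can only sample the leader policy, but may be given the game. We restrict the other input.

\begin{definition}[Learning Oracle]
A learning oracle is a randomized algorithm that receives $\pi$ in any form, accesses the model only by sampling a bounded number of adaptively chosen moves, and outputs a profile $\sigma$.
\end{definition}

Followers who learn by playing episodes against $\pi$ form a learning oracle, whatever algorithms they use. So do followers who plan with a simulator.

Learning takes $K$ \emph{rounds}. In round $k$ the leader picks $\pi_k$. In the \emph{initial segment} the oracle is run afresh and outputs $\sigma_k$. In the \emph{final segment} one episode of $(\pi_k,\sigma_k)$ is played, with leader return $R_k$. The leader then sees the \emph{transcript} $\tau_k$, the list of moves and outcomes in both segments. In a fully observed game with known reward functions and followers who learn by play, the leader sees this anyway. In other games it is information of the kind given to a centralized critic.

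\paragraph{Stackelberg Equilibria.}
Let $J^M(\pi)$ be the leader's expected return from a round played with $\pi$ in model $M$. This function depends on the oracle, which the leader may not know.

\begin{definition}[Guarantee and Regret]
A guarantee is a known function $G(M,\pi)\in[0,1]$. An oracle \emph{meets} $G$ if $J^M(\pi)\ge G(M,\pi)$ for all $M\in\cM$ and all $\pi$. With $G^*(M)=\sup_\pi G(M,\pi)$, the leader's regret is
\[
\Reg_K=K\,G^*(M^*)-\E\sum_{k=1}^K R_k .
\]
\end{definition}

There are two main cases. If the leader knows the oracle, take $G(M,\pi)=J^M(\pi)$. Then $G^*$ is exactly the Stackelberg value for that oracle. If the leader only knows that the output is a $\Delta$-equilibrium with probability at least $1-\delta$, take
\[
G(M,\pi)=(1-\delta)\inf\{V^M(\pi,\sigma):\sigma\text{ is a $\Delta$-equilibrium given $M$ and $\pi$}\}.
\]
Then $G^*$ is $1-\delta$ times the robust Stackelberg value \citep{bai2021,gan2023}. Any equilibrium concept may be used. For Markov leader policies in fully observed games, standard algorithms provide such guarantees for one follower \citep{dann2015} and for several \citep{jin2021}.

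We assume that the supremum in $G^*(M)$ is attained, at a policy $\pi_M$. Otherwise a $1/K$-maximizer adds at most $1$ to each regret bound.

\begin{example}[Entry Game]\label{ex:entry}
Let $v\in\{0,1\}^n$ be unknown. A single follower chooses In or Out. Out pays the follower $3/4$ and the leader $0$. In pays the leader $1$. After In, a uniform state $i\in[n]$ is drawn, the leader sees $i$ and picks $a\in\{0,1\}$, and the follower receives $\one\{a=v_i\}$. The unknown moves are the pairs $(i,a)$, so $d=4n$. The follower's value for In is
\[
q_v(\pi)=\frac1n\sum_i\pi(v_i\mid i).
\]
To attract the follower the leader must know most of $v$, but $v$ is only revealed when the follower enters.
\end{example}

\paragraph{Notation.}
The squared Hellinger distance is $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Recall that $h$ is a metric, $h^2\le1$, and $2h^2\le\KL$. We write $h_x^2(M,M')=h^2(M_x,M'_x)$. For a list $\tau$ of moves, counted with multiplicity, let
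\[
\Lambda(M,\tau)=\sum_{x\in\tau}h_x^2(M,M^*),\qquad \kappa(M,\tau)=\min\{1,\Lambda(M,\tau)\}.
\]
These measure how much evidence $\tau$ carries against $M$.

\section{A Polynomial Bound for Every Learning Oracle}\label{sec:main}

Followers explore only as much as their own problem requires. Why should this teach the leader about policies it has not tried? Could an unhelpful follower learn a response while revealing almost nothing? A follower with $N$ samples can also react sharply to a change of size $1/\sqrt N$ in the game. Must the leader's task then become much harder as the inner loop grows?

We begin with a warm-up. Call an \emph{experiment} any randomized procedure that adaptively samples a bounded number of moves and returns a payoff $R\in[0,1]$. A round with a given policy and learning oracle is an experiment.

\begin{lemma}\label{lem:sim}
For every experiment with transcript $\tau$, and all models $M$ and $M^*$,
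\[
\big|\E^{M}R-\E^{M^*}R\big|\le 7\sqrt{\E^{M^*}\kappa(M,\tau)}.
\]
\end{lemma}

This is a truncated form of the known subadditivity of Hellinger distance \citep{jayram2009,foster2021b}. It says that followers can behave differently in two games only by collecting data that tell the games apart. A leader who watches receives those same data.

\begin{theorem}\label{thm:tabular}
Fix a tabular game class, a guarantee $G$, and a bound $N$ on the number of moves per round. There is a leader algorithm such that, for every $M^*\in\cM$ and every learning oracle that meets $G$,
\[
\Reg_K\le 30\sqrt{dK}\,\log(2|X|NK)+2 .
\]
The oracle may change between rounds, as a function of earlier rounds.
\end{theorem}

We give the idea here and the proof in Appendix~\ref{ap:tabular}. The leader chooses the model $M$ with the largest $G^*(M)$ among those consistent with all past transcripts, and commits to $\pi_M$. One of two things then happens:
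\begin{itemize}
\item \textbf{The followers cannot tell $M$ from $M^*$.} They are bound to deliver $G^*(M)$ in $M$, so they deliver about as much in $M^*$. This is at least $G^*(M^*)$.
\item \textbf{The followers can tell $M$ from $M^*$.} Then so can the leader, and the set of consistent models shrinks. This can happen only $\tilde O(d)$ times.
\end{itemize}
The leader never models the followers. They may even have designed their algorithm with $M^*$ in mind, so as to reveal as little as possible. All that matters is that the algorithm would also be correct in the other games of the class.

For binary outcomes the rate is optimal up to the logarithm, since multi-armed bandits are a special case \citep{auer2002}. If final-segment episodes are cheap, far fewer inner loops suffice.

\begin{corollary}\label{cor:few}
Suppose that, for all $M$ and $\pi$, the learning oracle's output satisfies $V^M(\pi,\sigma)\ge G(M,\pi)$ with probability at least $2/3$. Then $\tilde O(d)$ rounds, each with $\tilde O(1/\varepsilon^2)$ final episodes, suffice to find a round $k$ with $V^{M^*}(\pi_k,\sigma_k)\ge G^*(M^*)-\varepsilon$, with probability at least $1-\xi$. Here $\tilde O$ hides factors polylogarithmic in $d,N,1/\varepsilon$ and $1/\xi$.
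\end{corollary}

We next show that no assumption on the followers in Theorem~\ref{thm:tabular} can simply be dropped. In the entry game, let $n\ge256$ be a multiple of $16$ and let $\delta_n=2e^{-n/256}$. Call an oracle \emph{accurate} if, for every $v$, every leader and every round, it outputs a pure $1/8$-best response with probability at least $1-\delta_n$. A restarted accurate oracle meets the guarantee $(1-\delta_n)\one\{q_v(\pi)>7/8\}$. If it is a learning oracle, Theorem~\ref{thm:tabular} therefore gives average return $1-\delta_n-\varepsilon$ within $\tilde O(n/\varepsilon^2)$ rounds.

\begin{theorem}\label{thm:lower}
In each of the following settings, for every leader algorithm there are $v$ and an accurate oracle such that, with probability at least $1-3Ke^{-n/256}$, the leader's return is zero in all $K$ rounds.
\begin{enumerate}
\item The initial segment is hidden. Here the accurate oracle can be arbitrary.
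\item The oracle is a query oracle that is given $v$, and all of its queries are visible.
\item The follower learns by play, and the leader sees all of it except the follower's rewards.
\item The leader sees the full transcript of a learning oracle that keeps its memory between rounds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Case 1 and Theorem~\ref{thm:tabular} can be applied to the same game and the same follower, so visibility alone makes an exponential difference. The lower bound covers all leader algorithms, including evolutionary strategies. In cases 2 and 3 the leader has everything that the POMDP of \citet{gerstgrasser2023} provides, so that construction alone does not ensure efficient learning. Table~\ref{tab:summary} collects these results and those of the next section.

\begin{table}[ht]
\caption{Worst-case number of rounds needed to reach a small constant average regret. Polynomial means polynomial in the parameters of the cited theorem. The constant $C$ is large and $c$ is small.}
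\label{tab:summary}
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
\emph{Followers} & \emph{Leader sees} & \emph{Rounds}\\
\hline
Learn, restarted & Transcript & Polynomial (Theorems~\ref{thm:tabular}, \ref{thm:general})\\
Learn, restarted & Random constant fraction of it & Polynomial (Theorem~\ref{thm:general})\\
Learn, restarted & Final segment & Exponential (Theorem~\ref{thm:lower})\\
Learn, restarted & All but follower rewards & Exponential (Theorem~\ref{thm:lower})\\
Are given the game & All queries & Exponential (Theorem~\ref{thm:lower})\\
Not restarted, $\delta\le|\cM|^{-C}$ & Transcript & Polynomial (Theorem~\ref{thm:continuing})\\
Not restarted, $\delta=|\cM|^{-c}$ & Transcript & Exponential (Theorem~\ref{thm:lower})\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Large Games and the Star Number}\label{sec:general}

In deep RL there are far too many moves to enumerate, and the leader must generalize across them. We now ask which classes can be learned through an arbitrary learning oracle. Throughout this section $2\le|\cM|<\infty$.

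\begin{definition}[Star Number]
Pairs $(M_1,x_1),\dots,(M_m,x_m)\in\cM\times X$ form a \emph{star} with center $M_0\in\cM$ if, for every $i$,
\[
h^2_{x_i}(M_i,M_0)>0\qquad\text{and}\qquad\sum_{j\ne i}\frac{h^2_{x_j}(M_i,M_0)}{h^2_{x_j}(M_j,M_0)}<1 .
\]
The star number $\st$ of $\cM$ is the size of its largest star.
\end{definition}

In words, sampling $x_j$ just often enough to rule out $M_j$ says little about the other models of the star. The definition mentions neither policies nor followers. We always have $\st\le|X|$, and $\st=O(p)$ for well-conditioned generalized linear models with $p$ parameters (Appendix~\ref{ap:general}).

We also allow the leader an imperfect view. Suppose that for each sampled move $x$ it sees only a signal $z$, produced from the outcome by a known channel with fresh noise. Let $\bar M_x$ be the law of $z$ in model $M$. For $\rho\in(0,1]$, the view is \emph{$\rho$-revealing} if $h^2(\bar M_x,\bar M'_x)\ge\rho\,h_x^2(M,M')$ for all $x$ and all $M,M'\in\cM$. The full transcript has $\rho=1$. Seeing each sample independently with probability $\rho$ is $\rho$-revealing.

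\begin{theorem}\label{thm:general}
Fix a finite game class, a guarantee $G$ and a $\rho$-revealing view. There is a leader algorithm such that, for every $M^*\in\cM$ and every learning oracle that meets $G$,
\[
\Reg_K\le 45\sqrt{\frac{\st\,K\log(2|\cM|)\log(1+K)}{\rho}} .
\]
The oracle may change between rounds, and the bound does not depend on how many moves it samples.
\end{theorem}

The algorithm is optimistic posterior sampling. In round $k$ the leader draws $M_k$ from
\begin{equation}\label{eq:weights}
\nu_k(M)\ \propto\ e^{\eta(k-1)G^*(M)}\prod_{(x,z)\text{ seen so far}}\bar M_x(z)^{1/4}
\end{equation}
and commits to $\pi_{M_k}$. By Lemma~\ref{lem:sim}, a disappointing round carries evidence against the sampled model. The difficulty is that the followers choose the data, and might refute that one model and no others. We show that if they could do this often, then a single move from each of several independent rounds would form a large star. Appendix~\ref{ap:general} gives the proof, along with an extension to infinite classes.

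Both parameters of Theorem~\ref{thm:general} are necessary. Let $K^*(\cM)$ be the least $K$ such that, for all rules and all guarantees $G$, some leader algorithm with a full view has regret at most $K/4$ for every model and every learning oracle that meets $G$. Let $q=\max_x|\{M_x:M\in\cM\}|$, so that $\log_2q$ bits describe the distribution of one move.

\begin{theorem}\label{thm:necessary}
For every finite class of models,
\[
\max\Big\{\frac{\st}{4000},\ \frac{\log(|\cM|/2)}{\log(\st q)}\Big\}\ \le\ K^*(\cM)\ \le\ \tilde O(\st\log|\cM|).
\]
\end{theorem}

Thus, when single moves have descriptions of polynomial length, polynomially many rounds suffice against all learning oracles \emph{if and only if} $\st$ and $\log|\cM|$ are polynomial. The lower bounds hold even for a query oracle that the leader knows (Appendix~\ref{ap:necessary}).

\subsection{Followers Who Are Not Restarted}

Restarting the followers is expensive, but \citet{gerstgrasser2023} observed experimentally that learning can fail without it. Case 4 of Theorem~\ref{thm:lower} shows that such a failure can affect all leader algorithms. We now show when restarts can be avoided.

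A \emph{continuing} learning oracle keeps its memory between rounds. It is \emph{$\delta$-reliable} for $G$ if, for every model $M$, every leader algorithm and every round $k\le K$,
\[
{\Pr}^M\big[V^M(\pi_k,\sigma_k)<G(M,\pi_k)\big]\le\delta .
\]
This probability is over the whole run. Nothing is promised conditionally on a given memory state.

\begin{theorem}\label{thm:continuing}
Let $\varepsilon=45\sqrt{\st\log(2|\cM|)\log(1+K)/K}$. Suppose that the leader has a full view of a $\delta$-reliable continuing oracle.
\begin{enumerate}
\item If $\delta\le(2|\cM|)^{-17/\varepsilon}$, the algorithm of Theorem~\ref{thm:general} has $\Reg_K\le2\varepsilon K$ for every $M^*$.
\item If $M^*$ is drawn from a known prior after the oracle is fixed, then drawing $M_k$ from the posterior and playing $\pi_{M_k}$ has expected regret at most $(\varepsilon+\delta)K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:continuing}. The oracle in case 4 of Theorem~\ref{thm:lower} is $\delta_n$-reliable for $G=\one\{q_v(\pi)>7/8\}$, with $|\cM|=2^n$. So for constant $\varepsilon$ the requirement $\log(1/\delta)=\Omega(\log|\cM|)$ in part 1 is tight up to its constant. Part 2 is a reduction from learning to planning, in which the leader solves one known game per round.

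\section{Conclusion}

We have shown that the nested loop for Stackelberg equilibria can be made sample efficient for every follower learning algorithm, provided that the leader sees the followers' experience. We have also characterized the classes of games for which this holds, and shown that the problem becomes exponentially hard without that experience.

One way to read these results is that a follower oracle has two inputs, the leader policy and the game. Showing the leader the oracle's queries to the first input makes its policy gradient correct. Showing it the oracle's queries to the second solves its exploration problem. The initial segment is then a source of data for the leader, which suggests training a model of the game on it. Whether a model-free leader can obtain the same benefit remains open.

\appendix

\section{Proof and Discussion of Theorem~\ref{thm:tabular}}\label{ap:tabular}

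\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Unmarked expectations are under $M^*$. Draw the experiment's internal randomness at the start, so that each move $x_i$ is determined by the past. Define
\[
W_i=\prod_{j\le i}\sqrt{\frac{M_{x_j}(y_j)}{M^*_{x_j}(y_j)}},\qquad \Lambda_i=\sum_{j\le i}h^2_{x_j}(M,M^*).
\]
Let $W$ be the final value of $W_i$, and let $D=\E\,\kappa(M,\tau)$. Since $W^2$ is the likelihood ratio on the support of $M^*$, we have $\E^MR\ge\E[W^2R]$, and likewise for $1-R$. Hence
\[
|\E^MR-\E R|\le\E(1-W^2)_+ .
\]

Given the past, $W_i$ has mean $W_{i-1}(1-h^2_{x_i}(M,M^*))$ and $W_i^2$ has mean at most $W_{i-1}^2$. Let $T$ be the first time at which $W_T\ge2$, or $\Lambda_T\ge1$, or the experiment ends. The increments of $\Lambda_i$ are at most $1$, so $\Lambda_T\le2\kappa(M,\tau)$. Therefore
\[
\E W_T=1-\E\sum_{i\le T}W_{i-1}h^2_{x_i}(M,M^*)\ge1-4D,\qquad \E W_T^2\le1,
\]
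which gives $\E(1-W_T)^2\le8D$. By Markov's inequality, $\Pr[W_T\ge2]\le8D$ and $\Pr[\Lambda_T\ge1]\le D$. Outside these two events $W=W_T$. Using $(1-w^2)_+\le2|1-w|$, we get
\[
\E(1-W^2)_+\le2\sqrt{8D}+9D .
\]
This is at most $7\sqrt D$ when $D\le1/49$. For larger $D$ the lemma is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
\textbf{Algorithm:} Let $L=\log(2|X|NK)$ and $\beta_x=3|Y_x|L$. Before round $k$, let $n_k(x)$ be the number of samples of $x$ seen so far, and $\hat P_{k,x}$ their empirical distribution. Define
\[
\mathcal C_k=\{M\in\cM:\ n_k(x)\,\KL(\hat P_{k,x}\|M_x)\le\beta_x\text{ whenever }n_k(x)>0\}.
\]
The leader picks $M_k\in\mathcal C_k$ with $G^*(M_k)\ge\sup_{\mathcal C_k}G^*-1/K$ and plays $\pi_k=\pi_{M_k}$. If $\mathcal C_k$ is empty it plays arbitrarily.

\textbf{Confidence:} For $n$ independent samples from a distribution $P$ on $Y$, the method of types gives $\Pr[n\KL(\hat P\|P)>\beta]\le(n+1)^{|Y|}e^{-\beta}$ \citep[Theorem~11.2.1]{cover2006}. Regard the successive outcomes of each move as drawn in advance. A union bound over $x$ and $n\le NK$ gives $\Pr[M^*\notin\mathcal C_k]\le|X|NKe^{-2L}\le1/K$.

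\textbf{One round:} Let $\E_k$ condition on the past and on the oracle of round $k$. Suppose that $M^*\in\mathcal C_k$. By optimism, the guarantee in $M_k$, and Lemma~\ref{lem:sim},
\begin{equation}\label{eq:oneround}
G^*(M^*)-\tfrac1K\le G(M_k,\pi_k)\le J^{M_k}(\pi_k)\le\E_kR_k+7\sqrt{\E_k\kappa(M_k,\tau_k)} .
\end{equation}

\textbf{Total evidence:} If $M^*\in\mathcal C_k$ and $n_k(x)>0$, the triangle inequality through $\hat P_{k,x}$ gives $h_x^2(M_k,M^*)\le2\beta_x/n_k(x)$. As $4\beta_x\ge1$, the bound $h_x^2(M_k,M^*)\le4\beta_x/(n_k(x)+1)$ then holds for all $x$. Using $\min\{1,u\}\le\log_2(1+u)$,
\[
\kappa(M_k,\tau_k)\le\sum_x4\beta_x\min\Big\{1,\frac{n_{k+1}(x)-n_k(x)}{n_k(x)+1}\Big\}\le\sum_x4\beta_x\log_2\frac{n_{k+1}(x)+1}{n_k(x)+1}.
\]
The right side telescopes. So on every run,
\[
\sum_k\one\{M^*\in\mathcal C_k\}\,\kappa(M_k,\tau_k)\le12dL\log_2(1+NK)\le18dL^2 .
\]
Rounds with $M^*\notin\mathcal C_k$ contribute at most $1$ to the regret. Summing \eqref{eq:oneround} over the other rounds and applying Cauchy--Schwarz gives $\Reg_K\le2+7\sqrt{18dL^2K}\le2+30L\sqrt{dK}$.
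\end{proof}

\paragraph{Discussion.}
The proof uses only that each policy defines an experiment. The payoff $R_k$ can therefore be any $[0,1]$-valued function of the round, such as the leader's average reward during follower learning, provided that $G$ refers to the same payoff. The same is true of Theorem~\ref{thm:general}. The corollary uses this freedom.

\begin{proof}[Proof of Corollary~\ref{cor:few}]
By Hoeffding's inequality, $\tilde O(1/\varepsilon^2)$ final episodes per round estimate $V^{M^*}(\pi_k,\sigma_k)$ to within $\varepsilon/3$ in all rounds, except with probability $\min\{\xi/2,1/4\}$. For a threshold $t$, let the payoff be $1$ if the estimate is at least $t-\varepsilon/3$, and $0$ otherwise. For this payoff the oracle meets the guarantee $\frac12\one\{G(M,\pi)\ge t\}$.

Run Theorem~\ref{thm:tabular} for $K_0=\tilde O(d)$ rounds, so that the regret is at most $K_0/4$. If $t<G^*(M^*)$, the expected fraction of rounds with payoff $1$ is at least $1/4$. Some round then has payoff $1$ with probability at least $1/4$. Repeat this run $O(\log(\log(3/\varepsilon)/\xi))$ times, and say that $t$ succeeds if any round has payoff $1$.

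Now bisect $[0,1]$ down to width $\varepsilon/3$, raising the lower end after a success and lowering the upper end after a failure. With probability at least $1-\xi$, the upper end stays at least $G^*(M^*)$, and the last round with payoff $1$ has value at least the lower end minus $2\varepsilon/3$. Return that round. If there is none, then $G^*(M^*)\le\varepsilon/3$ and any round will do.
\end{proof}

\section{Proof of the Exponential Lower Bounds}\label{ap:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In is a $1/8$-best response exactly when $q_v(\pi)\ge5/8$, and Out exactly when $q_v(\pi)\le7/8$.

\textbf{Oracles for cases 2 and 3:} The \emph{tester} runs $n$ trials. Each trial draws a uniform $i$ and an action $a\sim\pi(\cdot\mid i)$, and records whether $a=v_i$. The tester outputs In if at least $3/4$ of the trials match. By Hoeffding's inequality it errs with probability at most $e^{-n/32}$. In case 2 a trial is a query to the leader. In case 3 it is an episode in which the follower enters.

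\textbf{Oracle for case 4:} This oracle has a guess $u\in\{0,1\}^n$ written into its code. In round 1 it first enters $n/16$ times. Each entry reveals $v_i$ for a uniform $i$, whatever the leader plays. If all these bits agree with $u$, then in every round it runs the tester by queries, with $u$ in place of $v$. Otherwise it runs the tester by play in every round.

This oracle is accurate for every $u$. If $u$ and $v$ differ in more than $n/16$ places, the check passes with probability at most $(15/16)^{n/16}\le e^{-n/256}$. Otherwise $|q_u(\pi)-q_v(\pi)|\le1/16$ for all $\pi$, and either tester errs with probability at most $e^{-n/128}$. In both cases the error probability in any given round is at most $\delta_n$. For the lower bound we take $u=v$. The check then always passes, and the tester errs with probability at most $\delta_n$ given any past.

\textbf{Lower bound:} Let $v$ be uniform. Consider a modified process in which the oracle's output is always replaced by Out. It agrees with the real process until the oracle first outputs In, so it suffices to bound the probability of that event in the modified process.

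In cases 1--3 of the modified process, the leader's observations are independent of $v$. In case 4 they depend on $v$ only through the at most $n/16$ bits seen in the check. Condition on those positions and bits, and on $\pi_k$. The other bits of $v$ remain independent and uniform. So $q_v(\pi_k)$ has mean at most $1/2+1/32$, and is a sum of $n$ independent terms in $[0,1/n]$. Hoeffding's inequality gives
\[
\Pr[q_v(\pi_k)\ge5/8]\le e^{-2n(3/32)^2}\le e^{-n/64}.
\]
When $q_v(\pi_k)<5/8$, the oracle outputs In with probability at most $\delta_n$. It therefore outputs In in some round with probability at most $K(e^{-n/64}+\delta_n)\le3Ke^{-n/256}$. This holds on average over $v$, and hence for some $v$.
\end{proof}

\section{Proof and Discussion of Theorem~\ref{thm:general}}\label{ap:general}

Write $\ell=\log(1+K)$ and $\lambda=\log(2|\cM|)$. We first show that evidence against a model lowers its weight.

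\begin{lemma}\label{lem:evidence}
For an experiment with a $\rho$-revealing view, let $U(M)=\prod_i(\bar M_{x_i}(z_i)/\bar M^*_{x_i}(z_i))^{1/4}$. Then $\E^{M^*}U(M)\le1-0.3\rho\,\E^{M^*}\kappa(M,\tau)$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(M,\tau)$ and $\kappa=\kappa(M,\tau)$. Given the full past, the $i$-th factor of $U^2$ has mean $1-h^2(\bar M_{x_i},\bar M^*_{x_i})\le\exp(-\rho h^2_{x_i}(M,M^*))$. Hence $\E[U^2e^{\rho\Lambda}]\le1$. By Cauchy--Schwarz and the inequality $e^{-u}\le1-0.6\min\{1,u\}$,
\[
\E U\le\sqrt{\E e^{-\rho\Lambda}}\le\sqrt{1-0.6\rho\,\E\kappa}\le1-0.3\rho\,\E\kappa .\qedhere
\]
\end{proof}

The next lemma is the core of the proof. It compares the evidence that a list carries against the model it was chosen for with the evidence it carries against an independent model.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let a model $M\in\cM$ and a finite list of moves $\tau$ have any joint distribution. Let $D(M)=\E[\kappa(M,\tau)\mid M]$. For each fixed model $M'$ let $r(M')=\E\,\kappa(M',\tau)$. Then
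\[
\E\sqrt{D(M)}\le2\sqrt{\st\ell\,\big(\E\,r(M)+1/K\big)} .
\]
\end{lemma}

\begin{proof}
Abbreviate $h_x^2(M)=h_x^2(M,M^*)$. We first show that for every $t>0$,
\begin{equation}\label{eq:level}
\alpha(t):=\E\big[D(M)\one\{r(M)\le t\}\big]\le4\st t .
\end{equation}
Fix $t$, write $\alpha=\alpha(t)$, and assume $\alpha>0$.

\textbf{From a list to one move:} Draw $(M,\tau)$. If $r(M)>t$, select nothing. Otherwise select at most one entry of $\tau$, taking each entry $x$ with probability $h_x^2(M)/\max\{1,\Lambda(M,\tau)\}$. These probabilities sum to $\kappa(M,\tau)$, so an entry is selected with overall probability $\alpha$. Let $\mu$ be the law of $(M,x)$ given that an entry is selected. Note that $h_x^2(M)>0$ and $r(M)\le t$ under $\mu$.

For a fixed $M'$, define
\[
c(M';M,x)=\min\{1,\ h_x^2(M')/h_x^2(M)\},
\]
and let $c=0$ if nothing is selected. Given $(M,\tau)$, the mean of $c$ is at most $\sum_{x\in\tau}h_x^2(M')$ and also at most $1$. So it is at most $\kappa(M',\tau)$. Averaging over $(M,\tau)$ gives $\E_\mu\,c(M';M,x)\le r(M')/\alpha$.

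\textbf{Building a star:} Let $m=\lfloor\alpha/(2t)\rfloor+1$. Draw $m$ independent pairs $(M_i,x_i)$ from $\mu$, and let $S_i=\sum_{j\ne i}c(M_i;M_j,x_j)$. By independence, $\E S_i\le(m-1)t/\alpha\le1/2$, so $\Pr[S_i<1]\ge1/2$. Some draw therefore has at least $m/2$ indices with $S_i<1$. For these indices no term of $S_i$ is truncated, so their pairs form a star with center $M^*$. Thus $\st\ge m/2>\alpha/(4t)$, which proves \eqref{eq:level}.

\textbf{Summing over scales:} Since $\alpha(t)\le1\le\st$, we have $\alpha(t)\le4\st\min\{t,1\}$. With $\gamma=1/K$, Fubini's theorem gives
\[
\E\frac{D(M)}{r(M)+\gamma}=\int_0^\infty\frac{\alpha(t)}{(t+\gamma)^2}\,dt\le4\st\int_0^\infty\frac{\min\{t,1\}}{(t+\gamma)^2}\,dt=4\st\ell .
\]
The lemma follows from Cauchy--Schwarz applied to $\sqrt{D/(r+\gamma)}\cdot\sqrt{r+\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use \eqref{eq:weights} with $\eta=\sqrt{\rho\lambda/(500\st\ell K)}$. If $\eta>1$ the claimed bound exceeds $K$, so assume $\eta\le1$. Let $\E_k$ condition on the past and on the oracle of round $k$, but not on $M_k$. Let $J_k^M$ be that oracle's value function. Define
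\[
g(M)=G^*(M)-G^*(M^*),\qquad r_k(M)=\E_k\,\kappa(M,\tau_k),
\]
and let $\bar g_k$ and $\bar r_k$ be their means under $\nu_k$. Finally, let
\[
b_k=\sum_M\nu_k(M)\big(G^*(M)-J_k^M(\pi_M)\big).
\]
Here $b_k\le0$ because the oracle meets $G$. We keep this term for Appendix~\ref{ap:continuing}.

\textbf{One round:} Apply Lemma~\ref{lem:sim} to each $M$ and the round played with $\pi_M$. Then apply Lemma~\ref{lem:decouple} to $(M_k,\tau_k)$. This gives
\begin{align}
G^*(M^*)-\E_kR_k&=-\bar g_k+b_k+\sum_M\nu_k(M)\big(J_k^M(\pi_M)-J_k^{M^*}(\pi_M)\big)\notag\\
&\le-\bar g_k+b_k+14\sqrt{\st\ell(\bar r_k+1/K)}\label{eq:round}\\
&\le-\bar g_k+b_k+\frac{\rho}{10\eta}\Big(\bar r_k+\frac1K\Big)+\frac{490\eta\st\ell}{\rho}.\notag
\end{align}

\textbf{Potential:} Let $\Phi_k=-\log\nu_k(M^*)\ge0$, so that $\Phi_1=\log|\cM|$. With $U_k$ as in Lemma~\ref{lem:evidence} for round $k$,
\[
\Phi_{k+1}-\Phi_k=\log\sum_M\nu_k(M)e^{\eta g(M)}U_k(M).
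\]
We have $\log u\le u-1$ and $e^{-1}\le e^{\eta g}\le1+\eta g+\eta^2$. Since $0.3/e\ge1/10$, Lemma~\ref{lem:evidence} yields
\[
\E_k[\Phi_{k+1}-\Phi_k]\le\eta\bar g_k+\eta^2-\rho\bar r_k/10 .
\]
Summing over $k$ and dividing by $\eta$,
\[
\E\sum_k\Big(\frac{\rho\bar r_k}{10\eta}-\bar g_k\Big)\le\frac{\log|\cM|}{\eta}+\eta K .
\]
Together with the one-round bound, this gives
\begin{equation}\label{eq:total}
\Reg_K\le\frac\lambda\eta+\frac{500\eta\st\ell K}{\rho}+\sum_k\E b_k\le45\sqrt{\frac{\st K\lambda\ell}{\rho}}+\sum_k\E b_k ,
\end{equation}
and the theorem follows from $b_k\le0$.
\end{proof}

\paragraph{Bounds on the star number.}
The moves of a star are distinct, since $x_i=x_j$ would require a ratio and its reciprocal both to be below $1$. Hence $\st\le|X|$.

Next, let the models be indexed by $\theta\in\mathbb R^p$. Suppose that for some matrices $F_x$ and constants $0<c\le C$,
\[
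c\|F_x(\theta-\theta')\|^2\le h_x^2(M_\theta,M_{\theta'})\le C\|F_x(\theta-\theta')\|^2 .
\]
This holds, for instance, for logistic models with bounded logits. Given a star of size $m$, let $u_i=\theta_i-\theta_0$, $A_i=F_{x_i}^\top F_{x_i}/\|F_{x_i}u_i\|^2$ and $A=\sum_iA_i$. The star condition gives $u_i^\top Au_i\le1+C/c$. With $A^+$ the pseudoinverse, we also have $1=u_i^\top A_iu_i\le\mathrm{tr}(A^+A_i)\,u_i^\top Au_i$. Summing over $i$ gives $m\le(1+C/c)p$.

\paragraph{Infinite classes.}
Suppose that rounds have at most $N$ moves. Partition $\cM$ into finitely many cells, such that two models in one cell are within $1/(NK^2)$ in total variation on every move. From each cell keep one model whose $G^*$ is within $1/K$ of the supremum over the cell. Run the algorithm on this subclass, whose star number is no larger, and play arbitrarily if all weights vanish. The runs under $M^*$ and under its representative can be coupled except with probability $1/K$, so the regret bound grows by at most $2$. For the parametric classes above, with bounded $\theta$ and $F_x$, the regret is $\tilde O(p\sqrt{K/\rho})$.

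\section{Necessary Conditions for Learnability}\label{ap:necessary}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
The upper bound follows from Theorem~\ref{thm:general}. Both lower bounds use the following rules. The leader sends a message. The follower, whose own payoff is constant, may sample one move and then sets the leader's return to $0$ or $1$. The oracle queries the leader's message once and runs a test that depends on it. It outputs the policy that samples nothing and pays $1$ exactly if the test accepts. We take $G=J$.

\textbf{Star number:} Take a star of size $m=\st$ with center $M_0$, and let $a_{ij}=h^2_{x_j}(M_i,M_0)/h^2_{x_j}(M_j,M_0)$. The off-diagonal entries sum to less than $m$. So the set $I=\{j:\sum_{i\ne j}a_{ij}\le2\}$ has at least $m/2$ elements, and these are the messages.

On message $j$, the oracle takes $n_j=\lceil2/h^2_{x_j}(M_j,M_0)\rceil\le3/h^2_{x_j}(M_j,M_0)$ samples of $x_j$. It accepts if they are more likely under $M_j$ than under $M_0$. Since $\min\{a,b\}\le\sqrt{ab}$, both error probabilities are at most $(1-h^2_{x_j}(M_j,M_0))^{n_j}\le e^{-2}$. So $G^*(M_i)\ge1-e^{-2}$ for $i\in I$, while every policy earns at most $e^{-2}$ in $M_0$.

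Regard all $K$ rounds of a leader algorithm as one experiment, whose payoff is the average return. Let $j_1,\dots,j_K$ be the messages. The moves of this experiment satisfy
\[
\sum_{i\in I}\sum_xh_x^2(M_i,M_0)\le3\sum_k\sum_{i\in I}a_{ij_k}\le9K .
\]
So for some $i\in I$ the inner sum on the left has mean at most $18K/m$ under $M_0$. By Lemma~\ref{lem:sim} with $M_0$ in the role of $M^*$, the average return in $M_i$ is at most $e^{-2}+7\sqrt{18K/m}$. If $K\le m/4000$, the regret in $M_i$ is at least $(1-2e^{-2}-0.47)K>K/4$.

\textbf{Size of the class:} Now the messages are the models. For each $M$, fix an inclusion-minimal finite set $X_M$ of moves such that every other model differs from $M$ somewhere on $X_M$. By minimality, for each $x\in X_M$ some model differs from $M$ at $x$ and nowhere else on $X_M$. These pairs form a star, so $|X_M|\le\st$.

On message $M$, the oracle goes through $X_M$ in a fixed order. It samples each move often enough to identify its distribution among the at most $q$ candidates, with error probability at most $\zeta$. It rejects at the first distribution that differs from that of $M$, and accepts if there is none. Thus $G^*\ge1-\st\zeta$ in every model.

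Except with probability $\st K\zeta$, the run coincides with an ideal run in which the oracle always stops at the true first mismatch. In the ideal run, the law of a rejected round depends on $M^*$ only through the position of that mismatch and the distribution there. Call this pair the reply. A leader who receives only replies can simulate the transcripts, so it suffices to consider such leaders.

Fix the leader's random bits. Until its first acceptance it follows a tree with at most $\st q$ branches per node, and so it names at most $(\st q)^K$ models in total. If $(\st q)^K\le|\cM|/2$, a uniformly random $M^*$ is ever named with probability at most $1/2$. The regret in some model is then at least $(1/2-\st\zeta-\st K\zeta)K$, which exceeds $K/4$ for small $\zeta$.
\end{proof}

\section{Proof for Continuing Followers}\label{ap:continuing}

\begin{proof}[Proof of Theorem~\ref{thm:continuing}]
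We may assume $\varepsilon<1$, which implies $\eta\le1$. Let $\mathcal F_k$ be the full history before round $k$, including all random bits used so far and the oracle's memory. Given $\mathcal F_k$, each policy defines an experiment, with value $J_k^M(\pi)$ in model $M$. Hence \eqref{eq:round} holds for any sampling distribution $\nu_k$, and \eqref{eq:total} holds for the weights \eqref{eq:weights}. It is no longer true that $b_k\le0$.

Let $f_k(M)$ be the probability that a round started from $\mathcal F_k$, with policy $\pi_M$ in model $M$, outputs $\sigma$ with $V^M(\pi_M,\sigma)<G^*(M)$. Then $b_k\le\sum_M\nu_k(M)f_k(M)$. Apply reliability to the leader who follows the given algorithm for $k-1$ rounds and then plays $\pi_M$. This gives
\[
\E^Mf_k(M)\le\delta\qquad\text{for every }M .
\]

\textbf{Part 1:} Let $Z_k(M)$ be the likelihood ratio of $M$ to $M^*$ on the past transcripts. It is also the likelihood ratio of $\mathcal F_k$, so $\E^{M^*}[Z_k(M)f_k(M)]\le\delta$. By \eqref{eq:weights},
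\[
\nu_k(M)\le\nu_k(M)/\nu_k(M^*)\le e^{\eta K}Z_k(M)^{1/4}.
\]
Using $f_k\le f_k^{1/4}$ and Jensen's inequality, we get $\E^{M^*}b_k\le|\cM|e^{\eta K}\delta^{1/4}$. Now $\eta K=45\lambda/(\sqrt{500}\,\varepsilon)\le2.1\lambda/\varepsilon$, and $\lambda\ge1$. Hence
\[
\E^{M^*}b_k\le\exp\big((1+2.1-4.25)\lambda/\varepsilon\big)\le e^{-1/\varepsilon}\le\varepsilon ,
\]
and \eqref{eq:total} gives $\Reg_K\le2\varepsilon K$.

\textbf{Part 2:} The posterior $\nu_k$ given the transcripts is also the posterior given $\mathcal F_k$, because the other factors in the likelihood of $\mathcal F_k$ do not depend on the model. So given $\mathcal F_k$, the models $M_k$ and $M^*$ are independent with law $\nu_k$. It follows that $\E\bar g_k=0$ and $\E b_k\le\E f_k(M^*)\le\delta$. By \eqref{eq:round} and Cauchy--Schwarz, the expected regret is at most
\[
\delta K+14\sqrt{\st\ell K\Big(1+\sum_k\E\bar r_k\Big)} .
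\]

To bound the sum, fix $\mathcal F_k$ and $M_k$. Let $P_M$ be the law in model $M$ of the round's record, meaning its random bits and transcript. Let $\bar P=\sum_M\nu_k(M)P_M$. With $W$ as in the proof of Lemma~\ref{lem:sim}, we have $\E^{M^*}W=1-h^2(P_M,P_{M^*})$ and $\E^{M^*}W^2\le1$. The inequality $\sqrt w\ge(3w-w^2)/2$ then gives $\E^{M^*}\sqrt W\ge1-\frac32h^2(P_M,P_{M^*})$. Since $U(M)=\sqrt W$, Lemma~\ref{lem:evidence} and the triangle inequality give
\[
\E^{M^*}\kappa(M,\tau_k)\le5h^2(P_M,P_{M^*})\le5\KL(P_M\|\bar P)+5\KL(P_{M^*}\|\bar P).
\]
Average this over independent $M,M^*\sim\nu_k$, and then over $\mathcal F_k$ and $M_k$. We find that $\E\bar r_k$ is at most $10$ times the conditional mutual information between $M^*$ and the record of round $k$. By the chain rule, $\sum_k\E\bar r_k\le10\log|\cM|$. The expected regret is therefore at most $\delta K+14\sqrt{10\st\ell\lambda K}\le(\delta+\varepsilon)K$.
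\end{proof}

\end{document}
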